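\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ek}{\mathcal{E}_k}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}

\title{The possible limiting shapes of approximate Bayesian computation with arbitrary summary statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Many statistical models can be simulated but have no usable likelihood. \textit{Approximate Bayesian computation} (ABC), which originates in population genetics \citep{tavare,pritchard}, draws parameters and data from such a model and keeps the parameters whose summary statistic falls within a tolerance of the observed one.

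The existing theory of the limiting shape of the ABC posterior consists of sufficient conditions. For summary statistics that concentrate, \citet{frazier} and \citet{lifearnhead} obtain a Gaussian limit when the tolerance is negligible, and a uniform law on an ellipsoid when it dominates. \citet{lwp} treat asymptotically normal statistics with several rates. \citet{lawless} allow some statistics to converge slowly or not at all, and find a new family of limiting densities,
\begin{equation}\label{eq:shape}
u\longmapsto c\,(1-u^T\Omega u)_+^{R/2},
\end{equation}
where $R$ is typically the number of slow statistics. To apply any of these results one must know which statistics converge, how fast, and with what tails. This is rarely known for a black-box simulator. It is therefore natural to ask what an ABC posterior can look like when nothing is assumed about the statistics.

We answer this question for accept/reject ABC with the Euclidean distance. The model and the $k$ summary statistics are arbitrary, and the true parameter is drawn from the prior. We suppose only that the posterior has a \emph{stable shape}: multiplying the tolerance by a constant asymptotically does no more than dilate the posterior about the true value. Our main result, Theorem~\ref{th:types}, shows that there are then two possibilities.
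\begin{enumerate}
\item The tolerance is immaterial, and the ABC posterior has the shape of an exact Bayesian posterior.
\item The ABC posterior is a linear image of the uniform law on a ball of dimension at most $k$. When it has full rank, its density is \eqref{eq:shape} with an \emph{integer} $R\le k-d$, where $d$ is the dimension of the parameter.
\end{enumerate}
So no choice of statistics can produce a further tolerance-driven limit. It follows that ABC credible intervals never undercover asymptotically when the shape is stable. Without stability, the error probability can be inflated by a factor exponential in $k$, which we identify exactly.

We also determine the domain of attraction of \eqref{eq:shape}. Suppose that the spread of a stable posterior behaves like a positive power of the tolerance. Theorem~\ref{th:domain} shows that the power equals one, that the accepted statistics are asymptotically uniform on a flat disc, and that the parameter is asymptotically linear in them. The converse holds too. The division into fast and slow statistics, which \citet{lawless} assume, is thus necessary in suitable local coordinates. This also explains why the \emph{linear} adjustment of \citet{beaumont} is the right correction: under a moment condition, it removes the leading error in every such model.

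The proofs use ideas from geometric measure theory. When the summary consists of the parameter itself and independent noise, the integrality of $R$ is essentially the density theorem of \citet{marstrand}. In general we know neither the mass of balls nor how the parameter is related to the statistics, and both have to be recovered from the marginal law of the parameter. We borrow blow-ups at typical points from \citet{preiss} and \citet{morters}, and the use of smooth functions vanishing on a support from \citet{kirchheim}; related arguments appear in \citet{mattilapreiss} and \citet{agranovsky}. Theorem~\ref{th:types} relies only on textbook results. Theorem~\ref{th:domain} also uses theorems of \citet{preiss} and \citet{tolsa}. Covering arguments like those behind our non-asymptotic bounds are classical in nonparametric regression \citep{stone,devroye}; see \citet{biau} for the nearest neighbour view of ABC.

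Section~\ref{sec:background} fixes the setting and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:reg} treats regression adjustment, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendix.

\section{Background}\label{sec:background}

For each sample size $n$, let $P_n$ be the joint law of a parameter $\theta\in\R^d$ drawn from the prior and the summary statistic $S\in\R^k$ of a simulated data set. The dimensions $d$ and $k$ are fixed. Apart from this, $(P_n)$ is an arbitrary sequence of Borel probability measures. In particular, $\theta$ may be any function of the parameters of the model, such as a single coordinate.

The true parameter and observed statistic are $(\theta_0,S_0)\sim P_n$, and probability statements refer to this draw. Let $B(s,r)$ be the closed Euclidean ball. With tolerance $r$, the acceptance probability and the law of an accepted pair $(\theta,S)$ are
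\[
\alpha_n(r)=P_n\big(\R^d\times B(S_0,r)\big),\qquad
\Pi_r=P_n\big(\,\cdot\mid \R^d\times B(S_0,r)\big).
\]
Almost surely $\alpha_n(r)>0$ for all $r>0$. The ABC posterior is the first marginal of $\Pi_r$. We also write $\Pi_r(Y)$ for the expectation of $Y$ under $\Pi_r$. The Prokhorov distance is $\rho$, and $C_k$ denotes constants that depend only on $k$.

To compare posteriors without knowing their rates, we standardize them. Let $Q$ be a probability measure on $\R^d$ with $Q(\{0\})<1/2$. Its \emph{spread} is the unique $\lambda>0$ such that
\[
\int\frac{\norm{u}}{\lambda+\norm{u}}\,dQ(u)=\frac12,
\]
and its \emph{shape} is the law of $u/\lambda$ under $Q$. Both are weakly continuous at every such $Q$. If $Q(\{0\})\ge1/2$, we take the spread to be $0$ and the shape to be $\delta_0$. Ratios of spreads with zero denominator are set to $\infty$.

Fix a deterministic sequence of tolerances $\epsilon_n>0$. For $t>0$, let $\lambda_{n,t}$ and $\nu_{n,t}$ be the spread and the shape of the law of $\theta-\theta_0$ under $\Pi_{t\epsilon_n}$. They are functions of $(\theta_0,S_0)$. We say that ABC has a \emph{stable shape} if the following two assumptions hold.

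\begin{assumption}\label{as:tight}
Every subsequence has a further subsequence along which $\nu_{n,1}$ converges in distribution to a random probability measure that is almost surely atomless.
\end{assumption}

\begin{assumption}\label{as:stable}
For every $t>0$, $\rho(\nu_{n,t},\nu_{n,1})\to0$ in probability.
\end{assumption}

\begin{remark}
The choice of standardization does not matter. Let $c_{n,t}$ be any positive random variables, and consider the law of $(\theta-\theta_0)/c_{n,t}$ under $\Pi_{t\epsilon_n}$. If, for each $t$, the laws at $t$ and at $1$ converge jointly to the same atomless limit, which may be random, then both assumptions hold by the continuous mapping theorem. This covers the Gaussian and uniform limits of \citet{frazier} and the limit \eqref{eq:shape} of \citet{lawless}, whenever their hypotheses hold at prior-almost every $\theta_0$.
\end{remark}

\begin{remark}
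Assumption~\ref{as:stable} excludes the crossover in which the tolerance has exactly the order of the noise in an informative statistic. No short list of limits exists there: if $S=\theta+\epsilon_nZ$, the limit involves a convolution with the law of $Z$, which is arbitrary. Drawing $\theta_0$ from the prior is also needed, because exceptional points can have other limits. A point on the boundary of the support of the prior is an example.
\end{remark}

Finally, let $U_m$ be uniform on the unit ball of $\R^m$, and set
\[
\Ek=\big\{\text{law of }AU_m:\ 1\le m\le k,\ A\in\R^{d\times m},\ A\ne0\big\}.
\]
If $A$ has rank $d$, the density of $AU_m$ is \eqref{eq:shape} with $\Omega=(AA^T)^{-1}$ and $R=m-d$. For $R=0$ this is read as the uniform density on the ellipsoid.

\section{Main theorems}\label{sec:main}

We begin with two elementary bounds that need neither assumption. Let $\gamma_k$ be the largest number of points in the closed unit ball of $\R^k$ whose mutual distances all exceed one. This is a strict version of the kissing number. It equals $2$ for $k=1$ and $5$ for $k=2$, and it grows exponentially with $k$.

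\begin{theorem}\label{th:universal}
Let the law of $(\theta,S)$ and the tolerance $\epsilon>0$ be arbitrary, and let $0<a<1$.
\begin{enumerate}
\item[(i)] If $\hat\theta:\R^k\to\R^d$ is $L$-Lipschitz and $P(\norm{\hat\theta(S)-\theta}>r)\le\delta$, then
\[
P\big(\Pi_\epsilon(\norm{\theta-\theta_0}>2r+L\epsilon)>a\big)\le C_k\,\delta/a .
\]
\item[(ii)] If $d=1$, then $P\big(\Pi_\epsilon(\theta\le\theta_0)\le a\big)\le\gamma_k\,a$. No constant smaller than $\gamma_k$ works for all laws and all $a$.
\end{enumerate}
\end{theorem}

By (i), ABC concentrates as fast as any Lipschitz estimator, up to the tolerance. For a parameter drawn from the prior, heavy tails and slow statistics therefore do not affect the rate. By (ii), the worst-case error probability of a one-sided credible bound with small $a$ is about $\gamma_k$ times its nominal value.

The main theorem compares ABC with an exact posterior. Let $\tilde S=S_0+\epsilon_nU_k$, with $U_k$ independent of $(\theta_0,S_0)$. The conditional law of $(\theta_0,S_0)$ given $\tilde S$ is $P_n(\,\cdot\mid\R^d\times B(\tilde S,\epsilon_n))$. This is the identity behind noisy ABC \citep{fearnhead,wilkinson}. Let $\tilde\nu_n$ be the shape of the law of $\theta-\theta_0$ under this exact posterior. To compare two tolerances of the same order, let $\xi,\xi'$ be standard exponential variables, independent of each other and of everything else.

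\begin{theorem}\label{th:types}
Under Assumptions~\ref{as:tight} and~\ref{as:stable}, there are events $F_n$, determined by $(\theta_0,S_0)$, such that, in probability,
\begin{align}
\ind_{F_n}\Big(\Big|\frac{\lambda_{n,\xi}}{\lambda_{n,\xi'}}-1\Big|+\rho(\nu_{n,1},\tilde\nu_n)\Big)&\longrightarrow0,\label{eq:alt1}\\
\ind_{F_n^c}\;\rho(\nu_{n,1},\Ek)&\longrightarrow0.\label{eq:alt2}
\end{align}
If $\nu_{n,1}$ converges in probability to a non-random measure $\nu$, then $\nu\in\Ek$.
\end{theorem}

Every element of $\Ek$ occurs, up to scale: take $S$ standard normal in an $m$-dimensional subspace, $\theta$ a linear function of $S$, and $\epsilon_n\to0$.

In the first alternative the posterior is calibrated, and in the second it is centred at the truth. Stability therefore removes the factor $\gamma_k$.

\begin{corollary}\label{cor:coverage}
Let $d=1$ and $0<a<1/2$. Under Assumptions~\ref{as:tight} and~\ref{as:stable},
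\[
\limsup_{n\to\infty}P\big(\Pi_{\epsilon_n}(\theta\le\theta_0)\le a\big)\le a,
\]
and the same holds with $\theta\ge\theta_0$. Hence the equal-tailed ABC interval of level $1-2a$ has asymptotic coverage at least $1-2a$, averaged over the prior.
\end{corollary}

The next theorem characterizes the models in which the spread of a stable posterior is a power of the tolerance. For a linear subspace $V\subset\R^k$, let $U_V$ be uniform on the unit ball of $V$.

\begin{theorem}\label{th:domain}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:tight} and~\ref{as:stable} hold, and there is $H>0$ such that $\lambda_{n,t}/\lambda_{n,1}\to t^H$ in probability for every $t>0$.
\item[(b)] There are random linear subspaces $V_n\subset\R^k$ and random non-zero matrices $A_n\in\R^{d\times k}$, vanishing on $V_n^\perp$, with the following property. For every $t>0$, the Prokhorov distance between the law of
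\[
\frac1{t\epsilon_n}\Big(\frac{\theta-\theta_0}{\norm{A_n}},\,S-S_0\Big)\quad\text{under }\Pi_{t\epsilon_n}
\]
and the law of $(A_nU_{V_n}/\norm{A_n},\,U_{V_n})$ given $(V_n,A_n)$ tends to zero in probability.
\end{enumerate}
When they hold, $H=1$, and $\alpha_n(t\epsilon_n)/\alpha_n(\epsilon_n)-t^{\dim V_n}\to0$ in probability for every $t>0$.
\end{theorem}

To interpret (b), suppose that $A_n$ has rank $d$ and bounded condition number. Then $V_n\cap\ker A_n$ has dimension $R=\dim V_n-d$. Along this subspace the accepted statistics behave like $R$ slow statistics. Their other $k-R$ coordinates are affine functions of $\theta$ up to $o_P(\epsilon_n)$, like fast statistics. This is the structure assumed by \citet{lawless}, in coordinates that may depend on the data. The same integer $R$ determines the shape \eqref{eq:shape} and the cost of ABC: halving the tolerance divides the acceptance probability by $2^{d+R}$.

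\section{Local linear regression correction}\label{sec:reg}

Assume that $E\norm{\theta}^2<\infty$ under each $P_n$. Let $(\hat a,\hat A)$ be any minimizer of
\[
\Pi_{\epsilon_n}\big(\norm{\theta-a-A(S-S_0)}^2\big),\qquad a\in\R^d,\ A\in\R^{d\times k},
\]
and let $\sigma_n^2$ be the minimum. The adjusted draw of \citet{beaumont} is $\theta'=\theta-\hat A(S-S_0)$. Its total posterior variance is $\sigma_n^2$. Its distance from the truth is measured by
\[
\mathrm{err}_n=\Pi_{\epsilon_n}\big(\norm{\theta'-\theta_0}^2\big)^{1/2}.
\]

\begin{theorem}\label{th:reg}
For every sequence of models, $\mathrm{err}_n^2\le(1+\Lambda_n)\sigma_n^2$ almost surely, where $\Lambda_n\ge0$ and $E\Lambda_n\le C_k(1+d+k)$. Moreover:
\begin{enumerate}
\item[(i)] If the conditions of Theorem~\ref{th:domain} hold and $\Pi_{\epsilon_n}(\norm{\theta-\theta_0}^3)=O_P(\lambda_{n,1}^3)$, then $\mathrm{err}_n=o_P(\lambda_{n,1})$.
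\item[(ii)] If $\hat\theta_n:\R^k\to\R^d$ has an $L_n$-Lipschitz derivative and $E\norm{\hat\theta_n(S)-\theta}^2\le r_n^2$, then $\mathrm{err}_n=O_P(r_n+L_n\epsilon_n^2)$.
\end{enumerate}
\end{theorem}

\citet[Theorem 4.1]{lawless} obtain the improvement from $\epsilon_n$ to $\epsilon_n^2$ for an oracle coefficient matrix at a fixed $\theta_0$. For $\theta_0$ drawn from the prior, part (ii) gives it for the least squares coefficients themselves, with no assumption on the statistics that $\hat\theta_n$ does not use. Part (i) assumes no smoothness at all, because linearity is a consequence of stability.

\section{Examples}\label{sec:examples}

We first give a simple criterion for condition (b) of Theorem~\ref{th:domain}. It involves no tail assumption.

\begin{proposition}\label{pr:sufficient}
Let $\epsilon_n\to0$, let $O\subset\R^{d+R}$ be open, and let $\Psi:O\to\R^k$ be injective and continuously differentiable, with injective derivative. Suppose that
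\[
S=\Psi(W)+o_P(\epsilon_n),\qquad W=(\theta,T),
\]
where the laws of $W$ are tight in $O$ and have densities $q_n$ such that $\norm{q_n(\cdot+\epsilon_nu)-q_n}_{L^1}\to0$ for every $u$. Then (b) holds with $V_n$ the range of $\nabla\Psi(W_0)$ and $A_n$ the first $d$ rows of the pseudo-inverse of $\nabla\Psi(W_0)$. Here $W_0$ is the value of $W$ for the observed data.
\end{proposition}

\begin{example}[Heterogeneous rates]
As in \citet{lawless}, let the slow statistics be $T_j=b_j(\theta)+Z_{nj}/v_{nj}$ for $j\le R$, with $b_j$ Lipschitz and $v_{nj}\epsilon_n\to0$. Let the fast ones be $b_{(2)}(\theta)+o_P(\epsilon_n)$, with $b_{(2)}$ an injective $C^1$ immersion. Suppose that $(\theta,Z_n)$ has densities that converge in $L^1$. Translating $(\theta,T)$ by $\epsilon_nu$ acts on $(\theta,Z_n)$ by a volume-preserving map that tends uniformly to the identity. So the proposition applies with $\Psi(\theta,T)=(T,b_{(2)}(\theta))$, and gives \eqref{eq:shape}.
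\end{example}

\begin{example}[No statistic concentrates]
Let $(\theta,T)$ have a density on $(0,\infty)^2$, where $T$ is a latent intensity. Observe $n$ Poisson counts with mean $T$ and $n$ with mean $\theta T$, and let $S$ be the pair of sample means. Then $S=(T,\theta T)+O_P(n^{-1/2})$, and neither coordinate converges to a function of $\theta$. For $n^{-1/2}\ll\epsilon_n\ll1$, the proposition shows that the ABC posterior is asymptotically a semicircle law, with centre $\theta_0$ and random radius $\epsilon_n(1+\theta_0^2)^{1/2}/T_0$.
\end{example}

\begin{example}[No stable shape]
Let $\theta$ be uniform on $(0,1)$, let $T$ be independent with the middle-thirds Cantor law, and let $S=(\theta,T)$. This law of $T$ is the stationary law of an autoregression with binary innovations. Balls of small radius $r$ centred on the Cantor set have mass of order $r^R$, where $R=\log2/\log3$. So, when $\epsilon_n\to0$, the ABC density of $(\theta-\theta_0)/(t\epsilon_n)$ eventually lies between two fixed multiples of $(1-u^2)_+^{R/2}$. The spread has order $t\epsilon_n$, which rules out the first alternative of Theorem~\ref{th:types}. The behaviour at $u=\pm1$ rules out the second. Hence the shape is not stable along any sequence $\epsilon_n\to0$.
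\end{example}

\begin{example}[A stable shape without flatness]
Let $\theta$ be uniform on $(0,1)$, let $\epsilon_n\to0$, and let $S=(\theta,\epsilon_n\cos(\theta/\epsilon_n),\epsilon_n\sin(\theta/\epsilon_n))$. The distance $\norm{S-S_0}$ is an increasing function of $|\theta-\theta_0|$, so the shape is stable and uniform. The accepted statistics lie on a helix. The power law in Theorem~\ref{th:domain}(a) therefore cannot be dropped, although Theorem~\ref{th:types} does not need it.
\end{example}

\section{Discussion}\label{sec:discussion}

The densities \eqref{eq:shape} were found under specific assumptions on rates and tails. Theorem~\ref{th:types} shows that they play the role for ABC that the extreme value laws play for maxima: a stability requirement alone singles them out. Theorem~\ref{th:domain} describes the corresponding domain of attraction. Our hypotheses concern the output of the algorithm at several tolerances, and not the internal structure of the simulator.

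The results have limits. They concern a well-specified model, a parameter drawn from the prior, a fixed number of statistics and a deterministic tolerance. They ignore Monte Carlo error. The proof of the classification uses the Euclidean distance in an essential way, and we have not treated other kernels. We also leave open the classification when the posterior may be recentred separately at each tolerance, and the classification of the limiting shapes of the regression-adjusted posterior.

\begin{thebibliography}{99}
\bibitem[Agranovsky and Quinto(1996)]{agranovsky} Agranovsky, M. L. and E. T. Quinto (1996). Injectivity sets for the Radon transform over circles and complete systems of radial functions. \emph{J. Funct. Anal.} 139, 383--414.
\bibitem[Beaumont et al.(2002)]{beaumont} Beaumont, M. A., W. Zhang, and D. J. Balding (2002). Approximate Bayesian computation in population genetics. \emph{Genetics} 162, 2025--2035.
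\bibitem[Biau et al.(2015)]{biau} Biau, G., F. C\'erou, and A. Guyader (2015). New insights into approximate Bayesian computation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 376--403.
\bibitem[Cheeger and Gromoll(1971)]{cheeger} Cheeger, J. and D. Gromoll (1971). The splitting theorem for manifolds of nonnegative Ricci curvature. \emph{J. Differential Geom.} 6, 119--128.
\bibitem[David and Semmes(1993)]{david} David, G. and S. Semmes (1993). \emph{Analysis of and on Uniformly Rectifiable Sets}. American Mathematical Society.
\bibitem[Devroye(1981)]{devroye} Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \emph{Ann. Statist.} 9, 1310--1319.
\bibitem[Fearnhead and Prangle(2012)]{fearnhead} Fearnhead, P. and D. Prangle (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{J. R. Stat. Soc. B} 74, 419--474.
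\bibitem[Frazier et al.(2018)]{frazier} Frazier, D. T., G. M. Martin, C. P. Robert, and J. Rousseau (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} 105, 593--607.
\bibitem[Kirchheim and Preiss(2002)]{kirchheim} Kirchheim, B. and D. Preiss (2002). Uniformly distributed measures in Euclidean spaces. \emph{Math. Scand.} 90, 152--160.
\bibitem[Lawless et al.(2023)]{lawless} Lawless, C., C. P. Robert, J. Rousseau, and R. J. Ryder (2023). Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.
\bibitem[Li and Fearnhead(2018)]{lifearnhead} Li, W. and P. Fearnhead (2018). Convergence of regression-adjusted approximate Bayesian computation. \emph{Biometrika} 105, 301--318.
\bibitem[Li et al.(2024)]{lwp} Li, W., R. White, and D. Prangle (2024). Optimal combination of composite likelihoods using approximate Bayesian computation with application to state-space models. arXiv:2404.02313.
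\bibitem[Marstrand(1964)]{marstrand} Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. \emph{Trans. Amer. Math. Soc.} 113, 369--392.
\bibitem[Mattila(1995)]{mattila} Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\bibitem[Mattila and Preiss(1995)]{mattilapreiss} Mattila, P. and D. Preiss (1995). Rectifiable measures in $\R^n$ and existence of principal values for singular integrals. \emph{J. London Math. Soc.} 52, 482--496.
\bibitem[M\"orters and Preiss(1998)]{morters} M\"orters, P. and D. Preiss (1998). Tangent measure distributions of fractal measures. \emph{Math. Ann.} 312, 53--93.
\bibitem[Preiss(1987)]{preiss} Preiss, D. (1987). Geometry of measures in $\R^n$: distribution, rectifiability, and densities. \emph{Ann. of Math.} 125, 537--643.
\bibitem[Pritchard et al.(1999)]{pritchard} Pritchard, J. K., M. T. Seielstad, A. Perez-Lezaun, and M. W. Feldman (1999). Population growth of human Y chromosomes: a study of Y chromosome microsatellites. \emph{Mol. Biol. Evol.} 16, 1791--1798.
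\bibitem[Stone(1977)]{stone} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.
\bibitem[Tavar\'e et al.(1997)]{tavare} Tavar\'e, S., D. J. Balding, R. C. Griffiths, and P. Donnelly (1997). Inferring coalescence times from DNA sequence data. \emph{Genetics} 145, 505--518.
\bibitem[Tolsa(2015)]{tolsa} Tolsa, X. (2015). Uniform measures and uniform rectifiability. \emph{J. London Math. Soc.} 92, 1--18. arXiv:1310.0658.
\bibitem[Wilkinson(2013)]{wilkinson} Wilkinson, R. D. (2013). Approximate Bayesian computation (ABC) gives exact results under the assumption of model error. \emph{Stat. Appl. Genet. Mol. Biol.} 12, 129--141.
\end{thebibliography}

\section{Appendix}

\subsection{Statements of lemmas}

The plan is to magnify $P_n$ around a typical point, pass to a limit in which stability holds exactly at every point, and classify these limits. The first lemma says in what sense the observed point is typical.

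\begin{lemma}\label{le:cover}
Let the law of $(\theta,S)$ and $\epsilon,a>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $Y\ge0$ is defined jointly with $S$, then $P(\sup_r\Pi_r(Y)>a)\le C_kE(Y)/a$.
\item[(b)] For every Borel set $D$, $P\big((\theta_0,S_0)\in D,\ \inf_r\Pi_r(D)<a\big)\le C_ka$.
\item[(c)] $E\sup_{L\ge1}L^{-k-1}\alpha(L\epsilon)/\alpha(\epsilon)\le C_k$.
\item[(d)] If $E\norm{\theta}^2<\infty$, there is $\Lambda\ge0$ with $E\Lambda\le C_k(1+d+k)$ such that, almost surely, $\ell(\theta_0,S_0)^2\le\Lambda\,\Pi_\epsilon(\ell^2)$ for all affine $\ell:\R^{d+k}\to\R$.
\end{enumerate}
\end{lemma}

Let $M$ be a measure on pairs $(\theta,z)\in\R^d\times\R^k$ whose second marginal $\tau$ is finite on bounded sets, and write $\Sigma=\supp\tau$. Let $M_{y,r}$ be the law of $\theta$ given $z\in B(y,r)$. For $x=(\vartheta,y)$, let $\lambda_x(r)$ and $\nu_x(r)$ be the spread and shape of the law of $\theta-\vartheta$ under $M_{y,r}$. We call $M$
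\begin{itemize}
\item \emph{admissible} if $\tau\ne0$, $\tau(B(0,L))=O(L^{k+1})$ as $L\to\infty$, and $M(\{\vartheta\}\times\R^k)=0$ for every $\vartheta$;
\item \emph{homothetic} if it is admissible and, for every $x\in\supp M$, the shape $\nu_x(r)=\nu_x$ does not depend on $r>0$;
\item a \emph{$\nu$-measure} if it is homothetic and $\nu_x=\nu$ for every $x\in\supp M$.
\end{itemize}
We write $M_n\to M$ if $\int\varphi\,dM_n\to\int\varphi\,dM$ for all bounded continuous $\varphi$ that vanish for large $\norm{z}$. The following standard facts hold for admissible $M$.
\begin{itemize}
\item[(F1)] Suppose that $M_n\to M$ and $(\vartheta_n,y_n)\to(\vartheta,y)$, and that $B(y,r)$ has positive $\tau$-measure and $\tau$-null boundary. Then the restrictions of $M_n$ to $\{z\in B(y_n,r)\}$ converge weakly, and so the corresponding laws, spreads and shapes converge. For $y\in\Sigma$ this applies to all but countably many $r$. In particular, $x\mapsto\nu_x$ is continuous on the support of a homothetic measure.
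\item[(F2)] If $M_n\to M$ and $M_n(G_n^c\cap\{\norm{z}\le L\})\to0$ for every $L$, then every point of $\supp M$ is a limit of points of $G_n$.
\item[(F3)] For $x\in\supp M$, the maps $r\mapsto\lambda_x(r)$ and $r\mapsto\nu_x(r)$ are right-continuous.
\item[(F4)] For $y,y'\in\Sigma$, there are $r_j\to\infty$ with $\norm{M_{y,r_j}-M_{y',r_j}}_{TV}\to0$. Indeed, for $\delta=\norm{y-y'}$, polynomial growth forces $\liminf_{r\to\infty}\tau(B(y,r+\delta))/\tau(B(y,r-\delta))=1$.
\item[(F5)] (Convergence of types.) Let $X$ have an atomless law and let $\lambda_j>0$. If $\vartheta_j+\lambda_jX$ converges in law to an atomless limit, then $(\vartheta_j,\lambda_j)$ converges in $\R^d\times(0,\infty)$. In particular, the law of $\vartheta+\lambda X$ determines $(\vartheta,\lambda)$.
\end{itemize}

\begin{lemma}\label{le:compact}
Let $M_n$ have marginals with $\tau_n(B(0,1))=1$ and $\limsup_n\tau_n(B(0,L))\le CL^{k+1}$ for all $L\ge1$. Suppose that, at the point $(0,0)$, the spread at radius $1$ equals $1$. Suppose also that the shapes at this point converge to one atomless law $\nu_0$, at radius $1$ and at an unbounded set of radii. Then a subsequence of $M_n$ converges to an admissible measure.
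\end{lemma}

\begin{lemma}\label{le:local}
Suppose that Assumptions~\ref{as:tight} and~\ref{as:stable} hold. Let $G_n,D_n$ be Borel sets with $P_n(G_n)\to1$ and $\limsup_nP_n(D_n)>0$. Along a subsequence, there are maps
\[
\Xi_n(\theta,s)=\big((\theta-\vartheta_n)/c_n,\ (s-s_n)/\epsilon_n\big),\qquad c_n>0,
\]
such that constant multiples $M_n$ of the images of $P_n$ under $\Xi_n$ converge to a homothetic measure $M$ with the following properties.
\begin{enumerate}
\item[(a)] For every $x\in\supp M$ there are $x_n\in G_n$ with $\Xi_n(x_n)\to x$ and $\nu_{n,1}(x_n)\to\nu_x$.
\item[(b)] There are $\eta>0$ and a closed set $D\subset\supp M$, with $M(D\cap\{\norm{z}\le L\})\ge\eta\,\tau(\{\norm{z}<L\})$ for all $L$, such that for $x\in D$ the points $x_n$ can be taken in $G_n\cap D_n$.
\end{enumerate}
\end{lemma}

Note that the shape and spread of $M_n$ at $\Xi_n(x_n)$ and radius $t$ are $\nu_{n,t}(x_n)$ and $\lambda_{n,t}(x_n)/c_n$.

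Call $y\in\Sigma$ \emph{regular} if $r^{-k-1}\tau(B(y,r))\to\infty$ as $r\to0$. Lebesgue measure has a finite derivative with respect to $\tau$ at $\tau$-almost every point \citep[Theorem 2.12]{mattila}. So regular points have full $\tau$-measure and are dense in $\Sigma$.

\begin{lemma}\label{le:blowup}
Let $M$ be homothetic, and let $x=(\vartheta,y)\in\supp M$ be such that $y$ is regular and $\lambda_x(r)\to0$ as $r\to0$. Then there are $r_i\to0$ such that the images of $M/\tau(B(y,r_i))$ under
\[
(\theta,z)\longmapsto\big((\theta-\vartheta)/\lambda_x(r_i),\ (z-y)/r_i\big)
\]
converge to a $\nu_x$-measure. We call such a limit a \emph{blow-up} of $M$.
\end{lemma}

The next lemma is the central step.

\begin{lemma}\label{le:rigid}
Let $M$ be a $\nu$-measure. Then $\nu\in\Ek$, and $\supp M=\{(g(y),y):y\in\Sigma\}$ for a continuous map $g$. If $\lambda_x(r)=cr^H$ for all $x\in\supp M$ and $r>0$, then $H=1$.
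\end{lemma}

\begin{lemma}\label{le:dichotomy}
Let $M$ be homothetic. Then either $\nu_x\in\Ek$ for all $x\in\supp M$, or $M=Q\otimes\tau$ for a probability measure $Q$.
\end{lemma}

A measure $\tau$ is \emph{$m$-uniform} if there is $c>0$ such that $\tau(B(y,r))=cr^m$ for all $y\in\supp\tau$ and $r>0$. It is \emph{flat} if it is a multiple of Lebesgue measure on an $m$-dimensional affine subspace. Uniform measures need not be flat \citep{preiss}, which is why the last lemma is needed.

\begin{lemma}\label{le:power}
Let $M$ be homothetic, with $\lambda_x(r)=c_xr^H$ for all $x\in\supp M$ and $r>0$, where $H>0$. Then $H=1$, $c_x$ is constant, and $M$ is a $\nu$-measure. The map $g$ is the restriction of an affine map, and $\tau$ is $m$-uniform for an integer $1\le m\le k$.
\end{lemma}

\begin{lemma}\label{le:flat}
Let $\tau$ be $m$-uniform, and let $D^*\subset\supp\tau$ be a Borel set with $\liminf_{L\to\infty}L^{-m}\tau(D^*\cap B(0,L))>0$. Then there are $y_j\in D^*$ such that $\tau(y_j+\cdot)$ converges to a flat measure on a linear subspace.
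\end{lemma}

\subsection{Proof of Theorem~\ref{th:universal}}

\begin{proof}
(i) Let $G=\{\norm{\hat\theta(S)-\theta}\le r\}$. If the observed pair and an accepted pair both lie in $G$, then $\norm{\theta-\theta_0}\le2r+L\epsilon$. By Lemma~\ref{le:cover}(a) with $Y=\ind_{G^c}$, the probability in question is at most $\delta+C_k\delta/a$.

(ii) Let $\mu$ be the law of $S$, let $\delta>0$, and let $E_1$ be a compact set of points $(\vartheta,s)$ at which
\[
P(\theta\le\vartheta,\ S\in B(s,\epsilon))\le a\,\mu(B(s,\epsilon)).
\]
While $E_i\neq\emptyset$, choose $(\vartheta_i,s_i)\in E_i$ with $\vartheta_i$ maximal. Choose $r_i>\epsilon$ with $\mu\{s:\epsilon<\norm{s-s_i}<r_i\}\le2^{-i}\delta$, and put $E_{i+1}=E_i\cap\{\norm{s-s_i}\ge r_i\}$. The centres $s_i$ are more than $\epsilon$ apart. So the process stops, and each point lies in at most $\gamma_k$ of the balls $B(s_i,\epsilon)$. By the maximality of $\vartheta_i$,
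\[
P(E_1)=\sum_iP(E_i\setminus E_{i+1})\le\sum_i\big(a\,\mu(B(s_i,\epsilon))+2^{-i}\delta\big)\le\gamma_ka+\delta .
\]
Inner regularity gives the bound.

For sharpness, take $\gamma_k$ points $s_i\in B(0,\epsilon)$ that are more than $\epsilon$ apart. Give weight $a$ to each pair $(0,s_i)$ and weight $1-a$ to the pair $(1,0)$, and normalize. At each $(0,s_i)$ we have $\Pi_\epsilon(\theta\le\theta_0)=a$. These pairs have total probability $\gamma_ka/(1-a+\gamma_ka)$, which is equivalent to $\gamma_ka$ as $a\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:types}}

\begin{proof}
Define two functions of $(\theta_0,S_0)$ by
\[
I_n=E\Big[\min\Big(1,\Big|\frac{\lambda_{n,\xi}}{\lambda_{n,\xi'}}-1\Big|\Big)+\rho(\nu_{n,1},\tilde\nu_n)\,\Big|\,\theta_0,S_0\Big],
\qquad J_n=\rho(\nu_{n,1},\Ek).
\]
It suffices to prove that $\min(I_n,J_n)\to0$ in probability, because \eqref{eq:alt1} and \eqref{eq:alt2} then hold with $F_n=\{I_n\le J_n\}$.

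Suppose not. Then, for some $\delta>0$, Lemma~\ref{le:local} applies with $D_n=\{\min(I_n,J_n)>\delta\}$. The set $D$ is not empty. Take $x=(\vartheta,y)\in D$ and the corresponding points $x_n\in D_n$, so that $\nu_{n,1}(x_n)\to\nu_x$. Since $J_n(x_n)>\delta$, we have $\nu_x\notin\Ek$. By Lemma~\ref{le:dichotomy}, $M=Q\otimes\tau$.

All the laws $M_{y',r}$ are therefore equal to $Q$. By (F1), $\lambda_{n,t}(x_n)/\lambda_{n,t'}(x_n)\to1$ for almost every $(t,t')$. For $\norm{u}<1$, the ball $B(y+u,1)$ has positive $\tau$-measure, and by Fubini's theorem its boundary is $\tau$-null for almost every such $u$. So (F1) also gives $\tilde\nu_n\to\nu_x$ at the points $x_n$, for almost every value of $U_k$. By dominated convergence $I_n(x_n)\to0$, which contradicts $x_n\in D_n$.

If $\nu_{n,1}\to\nu$ with $\nu$ non-random, apply Lemma~\ref{le:local} with $G_n=D_n=\{\rho(\nu_{n,1},\nu)\le\delta_n\}$, where $\delta_n\to0$ slowly. The limit is a $\nu$-measure, so $\nu\in\Ek$ by Lemma~\ref{le:rigid}.
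\end{proof}

\subsection{Proof of Corollary~\ref{cor:coverage}}

\begin{proof}
Put $p_n=\nu_{n,1}((-\infty,0])$ and $\tilde p_n=\tilde\nu_n((-\infty,0])$. By Assumption~\ref{as:tight}, $\nu_{n,1}([-\delta_n,\delta_n])\to0$ in probability whenever $\delta_n\to0$. In particular, $p_n=\Pi_{\epsilon_n}(\theta\le\theta_0)$ with probability tending to one. Since the laws in $\Ek$ are symmetric, Theorem~\ref{th:types} then gives
\[
\ind_{F_n}(p_n-\tilde p_n)\to0,\qquad\ind_{F_n^c}(p_n-1/2)\to0
\]
in probability. The variable $\tilde p_n$ is at least the conditional distribution function of $\theta_0$ given $\tilde S$, evaluated at $\theta_0$. Hence $P(\tilde p_n\le a')\le a'$ for all $a'$. Let $a'$ decrease to $a$. For the other tail, replace $\theta$ by $-\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:domain}}

\begin{proof}
Assume (b). The pairs $(V,A)$ with $\norm{A}=1$ and $A=0$ on $V^\perp$ form a compact set, and the corresponding laws of $AU_V$ form a compact set of atomless measures. Spread and shape are continuous at these measures, so (a) holds with $H=1$. For $t'>\max(t,1)$, the ratio $\alpha_n(t\epsilon_n)/\alpha_n(t'\epsilon_n)$ is the $\Pi_{t'\epsilon_n}$-probability of $\{\norm{S-S_0}\le t\epsilon_n\}$. By (b) it equals $(t/t')^{\dim V_n}+o_P(1)$. Applying this for $t$ and for $1$ proves the last assertion.

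Assume (a). Let $\mathcal V$ be the compact set of pairs $(V,A)$ such that $A=0$ on $V^\perp$ and $AU_V$ has spread $1$. For a measure $M$ and $x=(\vartheta,y)$, let $N_x(j)$ be the law of $((\theta-\vartheta)/\lambda_x(1),\,z-y)$ given $z\in B(y,j)$. Define
\[
\Delta_M(x)=\min_{(V,A)\in\mathcal V}\ \sum_{j\ge1}2^{-j}\rho\big(N_x(j),\ \text{law of }(jAU_V,jU_V)\big),
\]
with $\Delta_M(x)=1$ if $\lambda_x(1)=0$. Let $\Delta_n$ be this quantity for the law of $(\theta,S/\epsilon_n)$, evaluated at $(\theta_0,S_0/\epsilon_n)$. We claim that $\Delta_n\to0$ in probability.

If not, apply Lemma~\ref{le:local} with $D_n=\{\Delta_n>\delta\}$ for a suitable $\delta>0$, and with
\[
G_n=\Big\{\int_0^\infty e^{-t}\min\big(1,|\lambda_{n,t}/\lambda_{n,1}-t^H|\big)\,dt\le\delta_n\Big\},
\]
where $\delta_n\to0$ slowly. For $x\in\supp M$, (F1) gives $\lambda_x(t)/\lambda_x(t')=(t/t')^H$ for almost every $(t,t')$, and (F3) extends this to all $(t,t')$. By Lemma~\ref{le:power}, $H=1$, $g$ is affine and $\tau$ is $m$-uniform. Spheres centred on the support of a uniform measure are null. So (F1) gives $\Delta_M\ge\delta$ on $D$.

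Apply Lemma~\ref{le:flat} to the projection $D^*$ of $D$ on $\R^k$. The translates of $M$ that move $(g(y_j),y_j)$ to the origin converge to a measure $M'$, which is the image of a flat measure under a linear map $z\mapsto(Az,z)$. The law of $\theta$ given $z\in B(0,1)$ is the same atomless law for all these translates. So $A$ does not vanish on the support of the flat measure, and $M'$ is admissible with $\Delta_{M'}(0,0)=0$. By (F1), $\Delta_M(g(y_j),y_j)\to0$. This contradiction proves the claim.

Let $(V_n,A_n')$ be a measurable choice attaining $\Delta_n$ within $1/n$, and put $A_n=\lambda_{n,1}A_n'/\epsilon_n$. (On the event $\lambda_{n,1}=0$, whose probability tends to zero, put $A_n=A_n'$.) The norm $\norm{A_n'}$ is bounded away from $0$ and $\infty$, so (b) holds for integer $t$. For other $t$, take an integer $j>t$ and condition $\Pi_{j\epsilon_n}$ on $\norm{S-S_0}\le t\epsilon_n$. Under the limiting laws this event has probability at least $(t/j)^k$ and a null boundary, and the compactness of $\mathcal V$ makes the convergence uniform.
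\end{proof}

\subsection{Proof of Theorem~\ref{th:reg}}

\begin{proof}
The residual $\ell(\theta,S)=\theta-\hat a-\hat A(S-S_0)$ has mean zero under $\Pi_{\epsilon_n}$, so $\mathrm{err}_n^2=\sigma_n^2+\norm{\hat a-\theta_0}^2$. Also $\ell(\theta_0,S_0)=\theta_0-\hat a$. Lemma~\ref{le:cover}(d), applied to each coordinate of $\ell$, gives $\norm{\hat a-\theta_0}^2\le\Lambda_n\sigma_n^2$. It remains to bound $\sigma_n$.

In case (i), $\norm{A_n}\epsilon_n$ and $\lambda_{n,1}$ have the same order. Under $\Pi_{\epsilon_n}$, the variable $\norm{\theta-\theta_0-A_n(S-S_0)}/\lambda_{n,1}$ tends to zero in probability and has third moment $O_P(1)$. Its second moment is therefore $o_P(1)$, and $\sigma_n=o_P(\lambda_{n,1})$.

In case (ii), use the first-order Taylor polynomial of $\hat\theta_n$ at $S_0$ as a competitor. This gives
\[
\sigma_n\le\Pi_{\epsilon_n}\big(\norm{\hat\theta_n(S)-\theta}^2\big)^{1/2}+L_n\epsilon_n^2/2,
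\]
and the first term is $O_P(r_n)$ by Lemma~\ref{le:cover}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{pr:sufficient}}

\begin{proof}
Fix $t,\eta>0$. Choose a compact set $C\subset O$ with $P(W\notin C)\le\eta$ for all $n$, and a compact neighbourhood $C'\subset O$ of $C$. There is $c>0$ such that $\norm{\Psi(w)-\Psi(w')}\ge c\norm{w-w'}$ on $C'$. Choose $\delta_n\to0$ such that $G_n=\{\norm{S-\Psi(W)}\le\delta_n\epsilon_n\}$ has probability tending to one. Put $u=(W-W_0)/\epsilon_n$ and $L=(t+1)/c$.

Suppose that the observed draw lies in $G_n\cap\{W\in C\}$ and that $n$ is large. An accepted draw in $G_n\cap\{W\in C'\}$ then has $\norm{u}\le L$. Conversely, on $G_n\cap\{\norm{u}\le L\}$ we have $W\in C'$ and, uniformly,
\[
(S-S_0)/\epsilon_n=\nabla\Psi(W_0)u+o(1).
\]
Given $\norm{u}\le L$, the event $G_n^c$ has probability $o_P(1)$, by Lemma~\ref{le:cover}(a) with $W$ in place of $S$. The law of $u$ given $\norm{u}\le L$ is uniform up to $o_P(1)$ in total variation, because
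\[
E\int_{\norm{u}\le L}\Big|\frac{q_n(W_0+\epsilon_nu)}{q_n(W_0)}-1\Big|\,du
\le\int_{\norm{u}\le L}\norm{q_n(\cdot+\epsilon_nu)-q_n}_{L^1}\,du\longrightarrow0 .
\]
So, under $\Pi_{t\epsilon_n}$ conditioned on $G_n\cap\{W\in C'\}$, the vector $u$ is asymptotically uniform on $\{\norm{\nabla\Psi(W_0)u}\le t\}$. By Lemma~\ref{le:cover}(a), this conditioning discards mass at most $\sqrt\eta$, except with probability $C_k\sqrt\eta+o(1)$. Since $\eta$ is arbitrary and $(\theta-\theta_0)/\epsilon_n=A_n\nabla\Psi(W_0)u$, statement (b) follows.
\end{proof}

\subsection{Proof of Lemma~\ref{le:cover}}

\begin{proof}
The Besicovitch maximal inequality \citep[Theorem 2.19]{mattila} states that, for finite measures $\mu_1,\mu_2$ on $\R^k$,
\[
\mu_1\Big\{s:\ \sup_{r>0}\frac{\mu_2(B(s,r))}{\mu_1(B(s,r))}>a\Big\}\le\frac{C_k\,\mu_2(\R^k)}{a}.
\]
Let $\mu$ be the law of $S$. For (a), take $\mu_1=\mu$ and $\mu_2=E(Y\ind_{S\in\cdot})$. For (b), take $\mu_1=P((\theta,S)\in D,\,S\in\cdot)$, $\mu_2=\mu$ and the level $1/a$.

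Partition $\R^k$ into cubes $C$ of diameter $\epsilon$, and let $C^L$ be the closed $L\epsilon$-neighbourhood of $C$. For $L\ge1$ we have $\sum_C\mu(C^L)\le C_kL^k$. If $S_0\in C$, then $\alpha(\epsilon)\ge\mu(C)$ and $\alpha(L\epsilon)\le\mu(C^L)$. Hence $E[\alpha(L\epsilon)/\alpha(\epsilon)]\le C_kL^k$. The supremum in (c) is at most $\sum_{j\ge0}2^{-j(k+1)}\alpha(2^{j+1}\epsilon)/\alpha(\epsilon)$, which proves (c).

For (d), let $P_C$ be the restriction of $P$ to $\R^d\times C$. Let $\Lambda_C$ be the sum of the squares of an orthonormal basis of the affine functions in $L^2(P_C)$, so that $\int\Lambda_C\,dP_C\le1+d+k$. For $P_C$-almost every $x$, the Cauchy--Schwarz inequality gives $\ell(x)^2\le\Lambda_C(x)\int\ell^2dP_C$ for all affine $\ell$. If $S_0\in C$, then $\int\ell^2dP_C\le\mu(C^1)\,\Pi_\epsilon(\ell^2)$. Take $\Lambda=\mu(C^1)\Lambda_C(\theta_0,S_0)$ on $\{S_0\in C\}$.
\end{proof}

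\subsection{Proof of Lemma~\ref{le:compact}}

\begin{proof}
Write $Q_{n,r}=(M_n)_{0,r}$, so that $Q_{n,1}\to\nu_0$. Let $r>1$ be one of the given radii. For large $n$ we have $Q_{n,1}\le C'Q_{n,r}$, with $C'=2Cr^{k+1}$.

If the spread of $Q_{n,r}$ tended to $0$ along a subsequence, then $Q_{n,r}$, and hence $Q_{n,1}$, would tend to $\delta_0$. If it tended to $\infty$, the limit $\nu_0$ of the shapes would have an atom of mass at least $1/C'$ at the origin. Both are impossible. So $(Q_{n,r})_n$ is tight, and its limit points are dilates of $\nu_0$.

The restrictions of $M_n$ to $\{\norm{z}\le r\}$ are therefore bounded and tight, and a diagonal argument gives a limit $M$. Its first marginal has no atoms, it inherits the growth bound, and $\tau(B(0,1))\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:local}}

\begin{proof}
By Assumption~\ref{as:stable} and dominated convergence, we may shrink $G_n$ so that, for some $\delta_n\to0$,
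\begin{equation}\label{eq:good}
\int_0^\infty e^{-t}\rho(\nu_{n,t},\nu_{n,1})\,dt\le\delta_n\quad\text{on }G_n .
\end{equation}
Replace $D_n$ by $D_n\cap G_n$. Pass to a subsequence along which $P_n(D_n)\ge5c>0$ and $\nu_{n,1}$ converges as in Assumption~\ref{as:tight}. By inner regularity, the limit lies in a compact set $\mathcal N$ of atomless measures with probability greater than $1-c$. Consider the conditions
\[
\rho(\nu_{n,1},\mathcal N)\le\delta_n',\quad
\sup_r\Pi_r(G_n^c)\le P_n(G_n^c)^{1/2},\quad
\inf_r\Pi_r(D_n)\ge\eta,\quad
\sup_{L\ge1}\frac{\alpha_n(L\epsilon_n)}{L^{k+1}\alpha_n(\epsilon_n)}\le C .
\]
Take $\delta_n'\to0$ slowly, $\eta$ small and $C$ large. By the portmanteau theorem and Lemma~\ref{le:cover}(a)--(c), for large $n$ each condition fails on a subset of $D_n$ of probability at most $c$. So some point $(\vartheta_n,s_n)\in D_n$ satisfies all four. Let $c_n$ be the value of $\lambda_{n,1}$ at this point, and normalize $M_n$ so that $\tau_n(B(0,1))=1$.

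Along a further subsequence, the shapes $\nu_{n,t}$ at $(\vartheta_n,s_n)$ converge to some $\nu_0\in\mathcal N$ for $t=1$ and, by \eqref{eq:good}, for almost every $t$. Lemma~\ref{le:compact} gives an admissible limit $M$.

The second and fourth conditions show that (F2) applies to the sets $\Xi_n(G_n)$. Let $x\in\supp M$, and take any $x_n\in G_n$ with $\Xi_n(x_n)\to x$. By (F1) and \eqref{eq:good},
\[
\int_0^\infty e^{-t}\rho\big(\nu_x(t),\nu_{n,1}(x_n)\big)\,dt\longrightarrow0 .
\]
So $\nu_x(t)$ is almost everywhere constant, and this constant is the limit of $\nu_{n,1}(x_n)$. By (F3) it is constant everywhere. Hence $M$ is homothetic and (a) holds.

The restrictions of $M_n$ to $\Xi_n(D_n)$ converge along a subsequence to a measure $M^D\le M$. The third condition gives $M^D(\{\norm{z}\le L\})\ge\eta\,\tau(\{\norm{z}<L\})$. Every point of $D=\supp M^D$ is a limit of points of $\Xi_n(D_n)$, which proves (b).
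\end{proof}

\subsection{Proof of Lemma~\ref{le:blowup}}

\begin{proof}
Let $r_i$ maximize the upper semicontinuous function $r\mapsto r^{-k-1}\tau(B(y,r))$ on $[1/i,1]$. Since $y$ is regular, $r_i\to0$. By construction, $\tau(B(y,Lr_i))\le L^{k+1}\tau(B(y,r_i))$ for $1\le L\le1/r_i$. Lemma~\ref{le:compact} gives an admissible limit $M'$ along a subsequence.

By (F2), each $x'\in\supp M'$ is a limit of images of points $x_i\in\supp M$. Since $r_i\to0$ and $\lambda_x(r_i)\to0$, we have $x_i\to x$, and so $\nu_{x_i}\to\nu_x$. By (F1), the shape of $M'$ at $x'$ equals $\nu_x$ for all but countably many radii. By (F3) this holds for all radii.
\end{proof}

\subsection{Proof of Lemma~\ref{le:rigid}}

\begin{proof}
Let $X$ have law $\nu$.

\medskip\noindent\emph{Step 1: the support is a graph.}
The projection of $\supp M$ on $\R^k$ has full $\tau$-measure, so it is dense in $\Sigma$. Let $(\vartheta_j,y_j)\in\supp M$ with $y_j\to y\in\Sigma$. For a suitable $r$, (F1) gives $M_{y_j,r}\to M_{y,r}$. Each $M_{y_j,r}$ is the law of $\vartheta_j+\lambda_jX$ for some $\lambda_j>0$, so $\vartheta_j$ converges by (F5). As this holds for every such sequence, $\supp M$ is the graph of a continuous map $g:\Sigma\to\R^d$.

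Write $\lambda(y,r)$ for the spread at $(g(y),y)$. For all $y\in\Sigma$ and $r>0$,
\begin{equation}\label{eq:law}
g(z)-g(y)\ \text{has the law of}\ \lambda(y,r)X\quad\text{when } z\sim\tau(\,\cdot\mid B(y,r)).
\end{equation}
By the continuity of $g$, the variable $X$ is bounded and $\lambda(y,r)\to0$ as $r\to0$. So every $\nu$-measure has a blow-up at every regular point, and this blow-up is again a $\nu$-measure.

\medskip\noindent\emph{Step 2: reduction to the smallest dimension.}
Consider all measures obtained from $M$ by finitely many successive blow-ups. Call one of them \emph{minimal} if the affine span of its set $\Sigma$ has the smallest possible dimension $m$. We have $m\ge1$, because $g$ is not constant. A blow-up of a minimal measure is minimal. From now on we work with minimal measures and identify the span with $\R^m$. They have the following property.
\begin{equation}\label{eq:vanish}
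\text{If }\varphi\in C^\infty(\R^m)\text{ vanishes on }\Sigma,\text{ then so do all its derivatives.}
\end{equation}
Indeed, if $\nabla\varphi$ did not vanish on $\Sigma$, it would be non-zero at a regular point $y$. The set $\Sigma$ of a blow-up at $y$ would then lie in the hyperplane $\nabla\varphi(y)^\perp$, contradicting minimality. Higher derivatives follow by induction.

Let $\mathcal K$ be the vector space of functions $K(z)=\kappa(\norm{z}^2)$, where $\kappa\in C^\infty(\R)$ vanishes for large arguments. Each is a combination of indicators of balls:
\begin{equation}\label{eq:layer}
K(z-y)=-\int_0^\infty\kappa'(s)\,\ind\{z\in B(y,\sqrt s)\}\,ds .
\end{equation}
Let $\omega$ be a distribution of order at most one on $\R^m$. We claim that
\begin{equation}\label{eq:inject}
\text{if all the functions }K*\omega,\ K\in\mathcal K,\text{ vanish to infinite order at one common point, then }\omega=0 .
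\end{equation}
We may take the point to be $0$. Given $K\in\mathcal K$, let $\tilde K\in\mathcal K$ correspond to $\tilde\kappa(s)=-\frac12\int_s^\infty\kappa$, so that $\partial_i\tilde K=z_iK$. For a polynomial $p$,
\[
z_i\,pK=\partial_i(p\tilde K)-(\partial_ip)\tilde K .
\]
By induction on the degree, the span of the derivatives of elements of $\mathcal K$ contains every product $pK$. So $\omega$ annihilates these products. Given a test function, take $K=1$ on its support and approximate the test function by polynomials in $C^1$ on the support of $K$. This proves \eqref{eq:inject}. Combining \eqref{eq:vanish} and \eqref{eq:inject}, we obtain
\begin{equation}\label{eq:unique}
K*\omega=0\text{ on }\Sigma\text{ for all }K\in\mathcal K\quad\Longrightarrow\quad\omega=0 .
\end{equation}

\medskip\noindent\emph{Step 3: a symmetry identity.}
Since $X\ne0$ almost surely, Fubini's theorem gives a unit vector $e$ such that $X_e=e^TX$ is almost surely non-zero. Put $f=e^Tg$. Let either $h=\operatorname{sign}$, or $h(u)=u$ with $f$ the restriction of a polynomial. We claim that $Eh(X_e)=0$.

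For $a>0$, let $\chi(y)=e^{-a\norm{y}}$ and
\[
I=\iint_{\norm{z-y}\le1}\chi(y)\,h(f(z)-f(y))\,d\tau(z)\,d\tau(y).
\]
Let $I^+$ be the same integral with $|h|$ in place of $h$. It is positive, and it is finite because $\tau$ has polynomial growth. By \eqref{eq:law} and the homogeneity of $h$, we have $I/I^+=Eh(X_e)/E|h(X_e)|$. Since $h$ is odd, exchanging $y$ and $z$ shows that $I$ is unchanged when $\chi(y)$ is replaced by $(\chi(y)-\chi(z))/2$. As $|\chi(y)-\chi(z)|\le(e^a-1)\chi(y)$ on the domain of integration, $|I|\le\frac12(e^a-1)I^+$. Letting $a\to0$ proves the claim. In particular, $P(X_e>0)=P(X_e<0)=1/2$.

\medskip\noindent\emph{Step 4: after two blow-ups, $f$ is linear.}
By Step 3, there is $b>0$ such that $h(u)=u_+^2-b\,u_-^2$ satisfies $Eh(X_e)=0$. This function is $C^1$, and $h'(u)>0$ for $u\ne0$. It is also positively homogeneous, which removes the unknown factor $\lambda(y,r)$ from \eqref{eq:law}: we have $\int_{B(y,r)}h(f(z)-f(y))\,d\tau(z)=0$ for all $y\in\Sigma$ and $r>0$. For $K\in\mathcal K$, define
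\[
\Phi_K(y,a)=\int K(z-y)\,h(f(z)-a)\,d\tau(z),\qquad(y,a)\in\R^m\times\R .
\]
This function is jointly $C^1$, and $C^\infty$ in $y$. By \eqref{eq:layer}, $\Phi_K(y,f(y))=0$ for all $y\in\Sigma$.

Fix a regular point $y_0$ and put $a_0=f(y_0)$. The signed measure $h(f-a_0)\tau$ is not zero. By \eqref{eq:inject}, the kernels $K$ for which $\Phi_K(\cdot,a_0)$ vanishes to infinite order at $y_0$ form a proper subspace of $\mathcal K$. So do the kernels with $\partial_a\Phi_K(y_0,a_0)=0$, since this derivative is negative when $K\ge0$ and $K(0)>0$. Choose $K$ outside both subspaces. By the mean value theorem and the continuity of $f$, as $y\to y_0$ in $\Sigma$,
\[
0=\Phi_K(y,f(y))=\Phi_K(y,a_0)+(f(y)-a_0)\big(\partial_a\Phi_K(y_0,a_0)+o(1)\big).
\]
Hence there is a non-zero homogeneous polynomial $p$, of degree $j\ge1$, such that
\begin{equation}\label{eq:taylor}
f(y)-f(y_0)=p(y-y_0)+o(\norm{y-y_0}^j),\qquad y\in\Sigma .
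\end{equation}

Blow up at $y_0$, and denote the new objects by $\Sigma'$ and $f'$. Along a subsequence, $r_i^j/\lambda(y_0,r_i)\to c\in[0,\infty]$. By (F2) and \eqref{eq:taylor}, for every $z\in\Sigma'$,
\[
f'(z)=\lim_{i\to\infty}\frac{r_i^j}{\lambda(y_0,r_i)}\,\big(p(z)+o(1)\big).
\]
If $c=0$, then $f'=0$, which contradicts \eqref{eq:law}. If $c=\infty$, then $p$ vanishes on $\Sigma'$, and \eqref{eq:vanish} gives $p=0$, which is false. So $f'=cp$ with $0<c<\infty$. Step 3 now gives
\begin{equation}\label{eq:mean}
E(X_e)=0 .
\end{equation}
By \eqref{eq:vanish} again, $\nabla p$ does not vanish identically on $\Sigma'$. At a regular point of $\Sigma'$ where $\nabla p\ne0$, the function $f'$ has an expansion \eqref{eq:taylor} with $j=1$. Blowing up there and repeating the argument, we obtain a minimal measure for which $f$ is linear and non-zero. We keep this measure and rotate $\R^m$ so that $f(z)=cz_1$ with $c>0$.

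\medskip\noindent\emph{Step 5: $\tau$ is Lebesgue measure.}
By \eqref{eq:law} and \eqref{eq:mean}, $\int_{B(y,r)}(z_1-y_1)\,d\tau(z)=0$ for all $y\in\Sigma$ and $r>0$. Since $\partial_1K(z)=2z_1\kappa'(\norm{z}^2)$, identity \eqref{eq:layer} shows that $K*\partial_1\tau=0$ on $\Sigma$ for every $K\in\mathcal K$. By \eqref{eq:unique}, $\partial_1\tau=0$. So $\tau$ is the product of Lebesgue measure on $\R$ and a measure $\tau^*$ on $\R^{m-1}$, which is a point mass if $m=1$.

For $y=(y_1,y^*)\in\Sigma$, put $w_y(s)=\tau^*(B(y^*,s))$, which is positive for $s>0$. Under $\tau(\,\cdot\mid B(y,r))$, the variable $(z_1-y_1)/r$ has a density proportional to $w_y(r\sqrt{1-u^2})$ on $(-1,1)$. These laws are all dilates of the law of $X_e$, and all have support $[-1,1]$. So they coincide, and
\begin{equation}\label{eq:linear}
\lambda(y,r)=c'r\qquad\text{for a constant }c'>0 .
\end{equation}
By the right-continuity of $w_y$, the functions $s\mapsto w_y(rs)$ on $(0,1)$ are all proportional to one another. Hence, for $0<a<1$, the ratio $w_y(ar)/w_y(r)$ depends only on $a$. As a function of $a$ it is positive, monotone and multiplicative, so it equals $a^R$ for some $R\ge0$. It follows that $\tau(B(y,r))=c(y)r^{R+1}$. Letting $r\to\infty$ in the inclusion $B(y,r)\subset B(y',r+\norm{y-y'})$ shows that $c(y)$ is constant.

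By \eqref{eq:layer}, each $K*\tau$ is therefore constant on $\Sigma$. By \eqref{eq:vanish}, $K*\partial_i\tau=0$ on $\Sigma$ for every $i$. By \eqref{eq:unique}, all the $\partial_i\tau$ vanish, so $\tau$ is a multiple of Lebesgue measure on $\R^m$.

\medskip\noindent\emph{Step 6: conclusion.}
Since $X$ is bounded, \eqref{eq:law} and \eqref{eq:linear} show that $g$ is Lipschitz on $\R^m$. By Rademacher's theorem it is differentiable at some point $y$. Dividing \eqref{eq:law} by $r$ and letting $r\to0$, we find that $c'X$ has the law of $\nabla g(y)U_m$. Since $\nu$ is atomless, $\nabla g(y)\ne0$, and so $\nu\in\Ek$.

Finally, if $\lambda(y,r)$ is a constant multiple of $r^H$ for $M$, then by (F1) and (F3) the same is true for every blow-up. So \eqref{eq:linear} gives $H=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:dichotomy}}

\begin{proof}
Call $x\in\supp M$ \emph{active} if $\lambda_x(r)$ is not constant in $r$. By (F1) and (F3), the active points form a relatively open subset of $\supp M$.

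Let $x=(\vartheta,y)$ be active, with $\lambda_x(r)\ne\lambda_x(r')$. Then $M_{y,r'}$ is the image of $M_{y,r}$ under a dilation with centre $\vartheta$ and positive ratio different from one. If $(\vartheta',y)\in\supp M$, it is also the image under a dilation with centre $\vartheta'$. By (F5) the two maps coincide, so $\vartheta'=\vartheta$. Thus $x$ is the only point of $\supp M$ above $y$.

Let $M_y$ be the conditional law of $\theta$ given $z=y$. For $\tau$-almost every $y$, the point $y$ is regular, $M_y$ is carried by the section of $\supp M$ above $y$, and $M_{y,r}\to M_y$ as $r\to0$ \citep[Corollary 2.14]{mattila}. For $M$-almost every active $x$, we therefore have $M_{y,r}\to\delta_\vartheta$ and $\lambda_x(r)\to0$. Lemmas~\ref{le:blowup} and~\ref{le:rigid} give $\nu_x\in\Ek$. The set $\Ek\cup\{\delta_0\}$ is closed and $x\mapsto\nu_x$ is continuous, so $\nu_x\in\Ek$ for every active $x$. If all points are active, the proof is complete.

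Otherwise there is $y\in\Sigma$ such that $M_{y,r}=Q$ does not depend on $r$. Let $x'=(\vartheta',y')\in\supp M$. By (F4), $M_{y',r_j}\to Q$ for some $r_j\to\infty$. So $\nu_{x'}$ is the shape of the law of $\theta-\vartheta'$ under $Q$. If $x'$ is active, then $\nu_{x'}$ is symmetric, so $\vartheta'$ is the centre of symmetry of $Q$. This centre is unique, and the first marginal of $M$ has no atoms. The active set is thus $M$-null and relatively open in $\supp M$, so it is empty. It follows that $M_{y',r}=Q$ for all $(\vartheta',y')\in\supp M$ and all $r$. Letting $r\to0$ gives $M=Q\otimes\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:power}}

\begin{proof}
Let $X_x$ have law $\nu_x$. Apply (F4) to two points $x,x'\in\supp M$ and divide $\theta$ by $r_j^H$. In the limit, $c_xX_x$ and $c_{x'}X_{x'}$ have the same law. Shapes have spread one, so $c_x=c_{x'}$ and $\nu_x=\nu_{x'}$. By Lemma~\ref{le:rigid}, $H=1$, and the common shape is the law of $AU_m$ for some $1\le m\le k$ and $A\ne0$.

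If the $i$-th row of $A$ is zero, then $g_i$ is constant by \eqref{eq:law}. Otherwise, let $f$ be the positive multiple of $g_i$ for which $f(z)-f(y)$, under $\tau(\,\cdot\mid B(y,r))$, has the law of $r$ times the first coordinate of $U_m$. Since $f$ is continuous, it is $1$-Lipschitz on $\Sigma$, and it attains both values $f(y)\pm r$ on the compact set $\Sigma\cap B(y,r)$.

We now use the Busemann function argument familiar from the splitting theorem of \citet{cheeger}. Fix $y\in\Sigma$, and let $y_r^\pm$ be points at which the values $f(y)\pm r$ are attained. For all $r,r'>0$,
\[
r+r'=f(y_r^+)-f(y_{r'}^-)\le\norm{y_r^+-y_{r'}^-}\le r+r' .
\]
Equality in the triangle inequality gives a unit vector $v$ with $y_r^\pm=y\pm rv$ for all $r$. For $z\in\Sigma$, the Lipschitz property gives
\[
r-\norm{z-y-rv}\le f(z)-f(y)\le\norm{z-y+rv}-r .
\]
Letting $r\to\infty$ yields $f(z)-f(y)=v^T(z-y)$. So every coordinate of $g$ is affine. If $v'$ is the unit vector obtained for the same $f$ at another point $y'$, then $1=f(y'+v')-f(y')=v^Tv'$, so $v'=v$. Hence $\Sigma+\R v=\Sigma$.

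It remains to show that $\tau$ is uniform. Let $K(z)=\kappa(\norm{z}^2)$ be as in \eqref{eq:layer}. The function $v^T(z-y)$ has mean zero on every ball centred at $y\in\Sigma$, so $\partial_v(K*\tau)=0$ on $\Sigma$. As $\Sigma$ is a union of lines parallel to $v$, also $\partial_v^2(K*\tau)=0$ on $\Sigma$. That is, for $y\in\Sigma$,
\[
\int\Big(2\kappa'(\norm{z-y}^2)+4\big(v^T(z-y)\big)^2\kappa''(\norm{z-y}^2)\Big)\,d\tau(z)=0 .
\]
Put $\psi(s)=\tau(B(y,\sqrt s))$. A coordinate of $U_m$ has variance $1/(m+2)$, so the integral of $(v^T(z-y))^2$ over $B(y,\sqrt s)$ equals $s\psi(s)/(m+2)$. By \eqref{eq:layer},
\[
\int_0^\infty\Big(\kappa''(s)\,\psi(s)+\frac2{m+2}\,\kappa'''(s)\,s\,\psi(s)\Big)\,ds=0 .
\]
Every test function on $(0,\infty)$ is of the form $\kappa''$. Hence $(s\psi)'=\frac{m+2}2\psi$ in the sense of distributions, and $\psi(s)=c(y)s^{m/2}$. As in Step 5 of the proof of Lemma~\ref{le:rigid}, $c(y)$ is constant.
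\end{proof}

\subsection{Proof of Lemma~\ref{le:flat}}

\begin{proof}
Embedding $\R^k$ in $\R^{k+1}$ if necessary, we may assume that $m<k$. Define
\[
\beta_\tau(y,r)=\inf_V\ \sup\big\{\operatorname{dist}(z,V)/r:\ z\in\supp\tau,\ \norm{z-y}<r\big\},
\]
where $V$ ranges over the affine subspaces of dimension $m$. For fixed $(y,r)$ this is lower semicontinuous in $\tau$, because each point in the support of a limit measure is a limit of points in the supports. We use two published results on $m$-uniform measures.
\begin{itemize}
\item[(P)] The measures $r^{-m}\tau(r\,\cdot)$ converge as $r\to\infty$ to a measure $\tau_\infty$. There is $\beta_0=\beta_0(m,k)>0$ such that $\tau$ is flat whenever $\beta_{\tau_\infty}(0,1)\le\beta_0$. This is due to \citet{preiss}, and is stated in this form in \citet[Section 2.3 and Theorem 2.4]{tolsa}.
\item[(T)] The measure $\tau$ is uniformly rectifiable \citep[Theorem 1.2]{tolsa}. It therefore satisfies the weak geometric lemma of \citet{david}: for every $b>0$ there is $C$ such that, for all $y_0\in\supp\tau$ and $L>0$,
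\[
\int_{B(y_0,L)}\int_0^L\ind\{\beta_\tau(y,r)>b\}\,\frac{dr}r\,d\tau(y)\le CL^m .
\]
\end{itemize}
Apply (T) with $b=\beta_0$. By the density assumption on $D^*$, there are a constant $C'$ and, for all large $j$, points $y_j\in D^*$ such that
\[
\int_0^j\ind\{\beta_\tau(y_j,r)>\beta_0\}\,\frac{dr}r\le C' .
\]
Along a subsequence, $\tau(y_j+\cdot)$ converges to an $m$-uniform measure $\tau'$ with $0\in\supp\tau'$ \citep[Lemma 2.1]{tolsa}. By lower semicontinuity and Fatou's lemma,
\[
\int_0^\infty\ind\{\beta_{\tau'}(0,r)>\beta_0\}\,\frac{dr}r\le C' .
\]
So $\beta_{\tau'}(0,r)\le\beta_0$ for arbitrarily large $r$. By lower semicontinuity again, $\beta_{\tau'_\infty}(0,1)\le\beta_0$. By (P), $\tau'$ is flat.
\end{proof}

\end{document}
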